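# Dimension-Free Reduction of Low-Rank Adversarial Perturbations to Noisy Erasures for Near-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch effects, universal attacks and corrupted features all add a low-rank matrix to a group of test samples. Group-structured adversarial training defends against these perturbations with classifiers that label one sample at a time, and it leaves open how much robustness is attainable. We study this limit for classifiers that label the group jointly. The adversary sees all $m$ samples and adds any matrix of rank at most $k$, of any norm. We assume that the features are within order-2 Rényi divergence $B$ of some Gaussian and that there are at most $e^B$ classes. The labels are otherwise arbitrary.

We prove that a group size $m=\widetilde O\big(k(k+B)^2/(\epsilon\sigma)^4\big)$, independent of the dimension, suffices for worst-case error at most $2\,\mathrm{Er}(2k,\sigma)+\epsilon$ with high probability. Here $\mathrm{Er}(2k,\sigma)$ is the Bayes error after the worst fixed and known $2k$-dimensional subspace is erased and Gaussian noise of relative size $\sigma$ is added. Conversely, no classifier has risk below $\mathrm{Er}(2k,0)/2$, no per-sample classifier beats a constant prediction, and groups of size $\Omega(k^2)$ are sometimes necessary. The general result is information-theoretic: the classifier depends on the data distribution, and we do not claim that it is efficient. It follows from a new bound for optimal transport between two groups of samples.

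## 1 Introduction

Many perturbations met by deployed classifiers are shared among samples. A universal attack adds one vector to every input (Moosavi-Dezfooli et al., 2017). In gene expression studies, a few hidden technical or biological factors shift all measurements along a few directions (Leek and Storey, 2007). In both cases the matrix of perturbations has low rank.

Farnia et al. (2021) introduced Group-Structured Adversarial Training (GSAT) to exploit this structure. Their adversary sees a group of $m$ samples and perturbs them together. They derive the training objective from a group version of optimal transport, and their experiments show gains over standard adversarial training. They do not determine the best accuracy that the structure permits.

Their appendix suggests a benchmark. It poses a basis selection problem in which the adversary first announces a subspace and the learner then trains against it. This is an easy game for the learner, who can discard the announced directions. A real attack is harder for two reasons: its subspace is hidden, and it can be fitted to the very samples being classified.

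A classifier that sees the whole group could try to infer the subspace. However, a $k$-dimensional subspace of $\mathbb R^d$ has about $kd$ parameters, and groups are often much smaller than $d$. The cancer experiment of Farnia et al. (2021) has $m=200$ and about 20,000 features. Can a group whose size does not grow with $d$ make a hidden, adaptive, unbounded low-rank attack nearly as harmless as an announced one? We show that it can for near-Gaussian features and arbitrary labels. The price is a factor of two in the rank and in the error, together with a small amount of noise.

## 2 Contributions

Our starting point is that an attack confuses a classifier when the observed group has two plausible clean explanations with different labels. We therefore study couplings of two i.i.d. groups whose difference has low rank. We bound the label disagreement of these couplings and then obtain a classifier by duality. The results are as follows.

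- **Theory:** For near-Gaussian features (Assumption 1) and a dimension-free group size, a rank-$r$ coupling is exponentially unlikely to change noticeably more than a fraction $2\,\mathrm{Er}(r,\sigma)$ of the labels (Theorem 1).
- **Methodology:** Under the same conditions, there is a distribution-dependent group classifier whose error is, with high probability, at most $2\,\mathrm{Er}(2k,\sigma)+\epsilon$ against all rank-$k$ perturbations at once (Theorem 2).
- **Limits:** For every distribution, the risk is at least $\mathrm{Er}(2k,0)/2$, and per-sample classifiers fail (Theorem 3). The group size $\widetilde O(k^3)$ cannot in general be reduced below order $k^2$ (Theorem 4).
- **Application:** On a mixture of $K$ Gaussians with orthogonal means, every per-sample classifier errs almost half of the time under a universal attack of norm $O(\sqrt{\log K})$. Groups of size $\mathrm{poly}(k,\log K,1/\epsilon)$ permit error $O(k/K)+\epsilon$ under unbounded rank-$k$ attacks (Corollary 1).

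## 3 Related work

Dohmatob et al. (2022) bound the fooling rate of attacks confined to a subspace. Zhu et al. (2026) compare unrestricted perturbations with perturbations that have prescribed row and column spaces. Like GSAT, these works concern per-sample models and perturbations with a norm budget or penalty. Joint prediction has been studied for independent perturbations by Montasser et al. (2022). Bhagoji et al. (2019) and Pydi and Jog (2020) characterize per-sample adversarial risk by optimal transport, and our duality step follows their use of it.

The principle that $k$ errors cost as much as $2k$ erasures is classical in coding theory, including for the rank metric (Gabidulin, 1985). Related arguments handle a fixed set of corrupted sensors or agents (Kosut and Tong, 2008; Liu et al., 2021). The closest work is that of Anilkumar et al. (2025), who characterize the functions of i.i.d. sources that can be recovered from long blocks when some sources are Byzantine. Their sets of corrupted sources form a finite family. Our subspaces form a continuum, are chosen after the data, and can have far more parameters than there are samples. We know of no earlier dimension-free guarantee for general labels in this setting.

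Blanc and Valiant (2024) reduce adaptive adversaries to oblivious ones for costs that add over samples. Rank is not such a cost, and for perturbations in $\mathbb R^d$ their sample size grows polynomially with $d$.

Our proof borrows three ideas. Austin (2018) and Eldan (2020) gain concentration through a change of measure with small entropy cost. Adding and subtracting the same Gaussian is known as data fission (Leiner et al., 2025). The increment bound in Lemma 3 is due to Schechtman (2006).

## 4 Preliminaries

### 4.1 Notation

A labeled sample $(x,y)\in\mathbb R^d\times\mathcal Y$ has law $P$, with feature marginal $P_x$ and finite label set $\mathcal Y$. A clean group $(X,Y)\sim P^m$ consists of an $m\times d$ matrix with rows $x_i^\top$ and a label vector. The fraction of positions at which two label vectors differ is $d_H(Y,Y')$.

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\Pi_V$ for the orthogonal projection onto $V$. The law of a random variable is $\mathcal L(\cdot)$, and $\gamma=N(0,I_d)$. Relative entropy, total variation distance and mutual information are $\mathrm{KL}$, $\mathrm{TV}$ and $I(\cdot\,;\cdot)$. The letters $C,c$ denote positive absolute constants that may change between lines.

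### 4.2 Group Classifiers & Low-Rank Perturbations

A *group classifier* is a Borel map $h:\mathbb R^{m\times d}\to\mathcal Y^m$. It is *per-sample* if it applies one function to each row separately. For $k\ge1$, define

$$
\mathrm{Risk}_m(h,k)=\mathbb E\max_{\operatorname{rank}L\le k}d_H\big(h(X+L),Y\big),\qquad \mathrm{Risk}_m(k)=\inf_h\mathrm{Risk}_m(h,k).
$$

The matrix $L$ may depend on all features and labels, and its norm is unrestricted. This model covers $k$ batch shifts with unknown batch membership, arbitrary changes to $k$ features, and arbitrary changes to $k$ samples.

**Assumption 1.** There are a Gaussian $\Gamma=N(\mu,\Sigma)$ with $\Sigma\succ0$ and a number $B\ge1$ such that

$$
\log\int\Big(\frac{dP_x}{d\Gamma}\Big)^2d\Gamma\le B,\qquad \log|\mathcal Y|\le B .
$$

Any nondegenerate Gaussian with any binary labels satisfies the assumption with $B=1$. More generally, let $x=\mu+\Sigma^{1/2}(s+g)$, where $g\sim\gamma$ is independent of an arbitrary signal with $|s|\le\rho$. The integral then equals $\mathbb Ee^{\langle s,s'\rangle}$ for an independent copy $s'$, so its logarithm is at most $\rho^2$.

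### 4.3 Erasure Risk & Basis Selection

Let $g\sim\gamma$ be independent of $(x,y)$. The *erasure risk* is

$$
\mathrm{Er}(r,\sigma)=\sup_{\dim V\le r}\ \min_\psi\ \mathbb P\big(\psi(x+\sigma\Sigma^{1/2}g)\ne y\big),
$$

where $\psi:\mathbb R^d\to\mathcal Y$ ranges over classifiers invariant under translation by $V$. The quantity $\mathrm{Er}(r,0)$ is defined for every $P$.

For unrestricted classifiers, unbounded perturbations and the zero-one loss, $\mathrm{Er}(r,0)$ is the value of the basis selection problem of Farnia et al. (2021). Indeed, the adversary can always subtract $\Pi_Vx$, and the learner can always ignore that component.

## 5 Low-Rank Transport between Two Clean Groups

The group transport problem of Farnia et al. (2021) requires independent samples on one side. Here we require independence on both sides and constrain the rank of the displacement.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $r\ge1$ and $\epsilon,\sigma\in(0,1]$, and suppose that*

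$$
m\ \ge\ C\,\frac{r\,(r\log m+B)^2}{\epsilon^4\sigma^4}. \tag{1}
$$

*Then every coupling of $(X,Y)\sim P^m$ and $(X',Y')\sim P^m$ satisfies*

$$
\mathbb P\Big(\operatorname{rank}(X-X')\le r\ \text{ and }\ d_H(Y,Y')\ge2\,\mathrm{Er}(r,\sigma)+\epsilon\Big)\le2e^{-\epsilon^2m/169}.
$$

*Proof.* See Appendix A.1.

If the rows of $X-X'$ lay in a fixed subspace $V$, the theorem would be immediate. The best $V$-invariant classifier would give the same predictions on both groups and be accurate on each. A union bound extends this argument to coordinate subspaces when $m\gtrsim r\log d/\epsilon^2$. For general subspaces with $r\ll d$, a net has $e^{\Omega(rd)}$ elements, so a different argument is needed.

We instead use the column space of $X-X'$, which has at most $rm$ parameters. For most samples it gives a relation

$$
x_i-\zeta^\top c_i=x_i'-\zeta'^\top c_i,
$$

where $\zeta$ and $\zeta'$ each hold $r$ linear combinations of other samples and $c_i\in\mathbb R^r$ is short. The proof then has three ingredients.

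1. A change of measure makes $\zeta$ and $\zeta'$ sub-Gaussian about deterministic means $A$ and $A'$. It barely changes the law of a typical sample.
2. The fluctuation $(\zeta-A)^\top c_i$ can have norm of order $\sqrt{rd/m}$. Nevertheless, after adding a little Gaussian noise, it is close in total variation to noise independent of $(x_i,y_i)$.
3. The remaining difference lies in the row space of $A-A'$. This subspace is deterministic, so the fixed-subspace argument applies.

## 6 Group-Structured Classification

### 6.1 Reduction to Noisy Erasures

By duality, Theorem 1 yields a set $\mathcal G$ of labeled groups that has probability close to one. Any two members of $\mathcal G$ within rank $2k$ of each other have similar labels. Given a perturbed matrix $Z$, our classifier finds $(X',Y')\in\mathcal G$ with $\operatorname{rank}(Z-X')\le k$ and returns $Y'$.

**Theorem 2.** *Let Assumption 1 hold, let $\epsilon,\sigma\in(0,1]$, and let $m$ satisfy (1) with $r=2k$. There is a group classifier $h$, depending on $P$, such that with probability at least $1-3e^{-\epsilon^2m/169}$ over the clean group,*

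$$
d_H\big(h(X+L),Y\big)\le2\,\mathrm{Er}(2k,\sigma)+\epsilon\qquad\text{for every }L\text{ with }\operatorname{rank}L\le k .
$$

*Proof.* See Appendix A.2.

A randomized classifier can also use the theorem for arbitrary features with $|x|\le\rho$. It first adds independent $N(0,\tau^2I)$ noise to each row. Assumption 1 then holds with $B=\max\{1,\log|\mathcal Y|,\rho^2/\tau^2\}$. With $\sigma=1$, the benchmark is the erasure risk under $N(0,2\tau^2I)$ noise.

### 6.2 Converse Bounds

The next result explains why the benchmark has rank $2k$, why the samples must be labeled jointly, and where the noise comes from.

**Theorem 3.** *The following hold for every $P$, $m$ and $k\ge1$.*

1. *$\mathrm{Risk}_m(k)\ge\frac12\mathrm{Er}(2k,0)$. With two classes, $\mathrm{Risk}_m(k)\ge\mathrm{Er}(2k,0)$.*
2. *Every per-sample classifier has $\mathrm{Risk}_m(h,k)\ge1-\max_j\mathbb P(y=j)$.*
3. *If $P_x=N(\mu,\Sigma)$ with $\Sigma\succ0$ and $m\ge2$, then $\mathrm{Risk}_m(k)\ge\mathrm{Er}\big(0,(m-1)^{-1/2}\big)$.*

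*Proof.* See Appendix A.3.

Under Assumption 1 each class has a density. The law of $(x+\sigma\Sigma^{1/2}g,y)$ therefore tends to $P$ in total variation as $\sigma\to0$, and so $\mathrm{Er}(r,\sigma)\to\mathrm{Er}(r,0)$. For two classes, Theorems 2 and 3 give

$$
\mathrm{Er}(2k,0)\le\liminf_{m\to\infty}\mathrm{Risk}_m(k)\le\limsup_{m\to\infty}\mathrm{Risk}_m(k)\le2\,\mathrm{Er}(2k,0).
$$

Thus basis selection determines the limiting optimal risk within a factor of two, or a factor of four for more classes.

## 7 Applications

### 7.1 Group Classification Applied to Gaussian Mixtures

The advantage of group classifiers remains when the per-sample classifier faces only small universal perturbations.

**Corollary 1.** *Let $2\le K\le d$, let $y$ be uniform on $\{1,\dots,K\}$, and let $x=\rho e_y+g$, where $\rho^2=20\log K$ and $g\sim\gamma$ is independent of $y$.*

1. *Every per-sample classifier has error at least $\frac12-\frac1{2K}$ under some universal perturbation of norm $\rho$.*
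2. *If $\epsilon\in(0,1]$ and $m\ge Ck(k\log m+\log K)^2/\epsilon^4$, then $\mathrm{Risk}_m(k)\le66k/K+\epsilon$.*

*Proof.* See Appendix A.4.

### 7.2 The Group Size for Bilinear Labels

Let $d=2p\ge4$ and $x=(x^{(1)},x^{(2)})\sim\gamma$. Set

$$
y=\operatorname{sign}q(x),\qquad q(x)=\langle x^{(1)},x^{(2)}\rangle/\sqrt p .
$$

Assumption 1 holds with $B=1$. For this problem, a polynomial-time classifier attains the optimal order of the group size in high dimension.

> **Algorithm 1: Spectral Group Classifier**
> 1. Split the observed matrix as $[Z_1\ Z_2]$ and form $Z_1Z_2^\top/\sqrt p$.
> 2. Set its $2k$ largest singular values to zero.
> 3. Return the signs of the diagonal entries.

**Theorem 4.** *For this distribution, $\mathrm{Er}(r,\sigma)\le C(r/p+\sigma^2)^{1/3}$. If $m\ge\max\{k,C\}$, then*

$$
\liminf_{p\to\infty}\mathrm{Risk}_m(k)\ge c\min\{1,k/\sqrt m\}.
$$

*For $p\ge m$, Algorithm 1 has risk at most $C(k/\sqrt m)^{1/2}$.*

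*Proof.* See Appendix A.5.

Consequently, for small constants $\epsilon,\sigma$ and large $k$, the conclusion of Theorem 2 fails in sufficiently high dimension whenever $k\le m\le k^2$.

## 8 Conclusion

For near-Gaussian features, joint classification reduces adaptive and unbounded low-rank perturbations to noisy erasures, at a group size independent of the dimension. Per-sample classifiers cannot achieve this, however they are trained.

We have not determined the exact dependence on the rank. For fixed $B$ and small fixed $\epsilon,\sigma$, the required group size lies between $k^2$ and $k^3$ up to logarithms. It also remains open whether Assumption 1 can be weakened substantially, and for which other models the classifier can be learned and evaluated efficiently.

## A Proofs

### A.1 Proof of Theorem 1

Ranks of differences and erasure risks are unchanged by an invertible affine change of the features. We may therefore assume that $\Gamma=\gamma$.

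We use Pinsker's inequality and the usual properties of relative entropy: the chain rule, data processing, joint convexity, and superadditivity for a product reference measure. We also use the following inequalities.

- **Donsker–Varadhan:** $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^\phi$.
- **Log-Sobolev** (Gross, 1975): $\mathrm{KL}(\nu\|\gamma)\le\frac12\mathbb E_\nu|\nabla\log(d\nu/d\gamma)|^2$.
- **Transportation** (Talagrand, 1996): $W_2^2(\nu,N(0,tI))\le2t\,\mathrm{KL}(\nu\|N(0,tI))$.

For $\nu_1\ll\nu_2$, the first of these with $\phi=\log(d\nu_1/d\nu_2)$ gives

$$
\mathrm{KL}(\nu\|\nu_2)\le2\,\mathrm{KL}(\nu\|\nu_1)+\log\int(d\nu_1/d\nu_2)^2\,d\nu_2. \tag{2}
$$

Call a random vector or matrix $\xi$ *$\beta$-sub-Gaussian* if $\mathbb Ee^{\langle M,\xi\rangle}\le e^{\beta|M|^2/2}$ for all $M$. We need three lemmas.

**Lemma 1.** *Let $\Xi$ be a random vector under $\pi_0$ with $\sup_Me^{-2|M|^2}\mathbb E_{\pi_0}e^{\langle M,\Xi\rangle}<\infty$. For each $\beta>4$ there is a probability measure $\nu\ll\pi_0$ under which $\Xi-\mathbb E_\nu\Xi$ is $\beta$-sub-Gaussian, and which satisfies*

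$$
\mathrm{KL}(\nu\|\pi_0)\le|\mathbb E_\nu\Xi|^2/(2\beta).
$$

*Proof.* The function $F(M)=\log\mathbb E_{\pi_0}e^{\langle M,\Xi\rangle}-\beta|M|^2/2$ is smooth and tends to $-\infty$ at infinity. Let $M_*$ maximize it, and take $d\nu\propto e^{\langle M_*,\Xi\rangle}d\pi_0$.

Stationarity gives $\mathbb E_\nu\Xi=\beta M_*$. The inequality $F(M_*+M)\le F(M_*)$ is then exactly the sub-Gaussian bound. Finally, $\mathrm{KL}(\nu\|\pi_0)=\beta|M_*|^2/2-F(M_*)$, and $F(M_*)\ge F(0)=0$. ∎

**Lemma 2.** *Let $\xi\in\mathbb R^{r\times d}$ be $\beta$-sub-Gaussian. Let $\Theta$ be any random variable, and let $b\in\mathbb R^r$ be a function of $\Theta$ with $|b|\le\frac12$. Let $G\in\mathbb R^{r\times d}$ and $g\in\mathbb R^d$ be standard Gaussian, independent of each other and of $(\xi,\Theta)$. Define*

$$
\xi_\pm=\xi\pm G,\qquad N=\xi_+^\top b+\sqrt{1-2|b|^2}\,g .
$$

*Then*

$$
\mathbb E\,\mathrm{TV}\big(\mathcal L(N\mid\Theta),\gamma\big)\le\Big(\tfrac{\beta+1}2\ \mathbb E|b|^2\ I(\xi_-;\Theta,N)\Big)^{1/2}.
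$$

*Proof.* Condition on $\Theta$. The vector $w=N-\xi^\top b$ has law $N(0,(1-|b|^2)I)$ and is independent of $\xi$. Gaussian regression gives $\mathbb E[G^\top b\mid\xi,w]=|b|^2w/(1-|b|^2)$. Hence

$$
\mathbb E[\xi_-^\top b\mid\xi,N]=N-\frac w{1-|b|^2}.
$$

Let $f$ be the density of $N$ relative to $\gamma$. Differentiating the Gaussian convolution gives

$$
\nabla\log f(N)=N-\frac{\mathbb E[w\mid N]}{1-|b|^2}=\mathbb E[\xi_-\mid N]^\top b .
$$

Put $\widehat\xi=\mathbb E[\xi_-\mid\Theta,N]$. The Pinsker and log-Sobolev inequalities now give

$$
\mathrm{TV}\big(\mathcal L(N\mid\Theta),\gamma\big)\le\tfrac12|b|\ \mathbb E\big[|\widehat\xi|^2\mid\Theta\big]^{1/2}.
$$

Unconditionally, $\xi_-$ is $(\beta+1)$-sub-Gaussian. Apply Donsker–Varadhan to $\mathcal L(\xi_-\mid\Theta,N)$ and $\mathcal L(\xi_-)$ with the linear function $\langle\widehat\xi,\cdot\rangle/(\beta+1)$, and average. This yields

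$$
\mathbb E|\widehat\xi|^2\le2(\beta+1)\,I(\xi_-;\Theta,N).
$$

The claim follows by Cauchy–Schwarz. ∎

**Lemma 3.** *Let $\Phi_1,\dots,\Phi_J:\mathbb R^d\to\mathbb R$ be $\ell$-Lipschitz, and let $\bar a_1,\dots,\bar a_J\in\mathbb R^m$. Define*

$$
\omega(X)=\max_{j\le J}\ \sup_{|a|=|\bar a_j|,\ |a-\bar a_j|\le\delta}\big|\Phi_j(X^\top a)-\Phi_j(X^\top\bar a_j)\big| .
$$

*For every law $\nu$ of $X$, we have $\mathbb E_\nu\omega\le C\ell\delta\sqrt{m+\log J+\mathrm{KL}(\nu\|\gamma^m)}$.*

*Proof.* First let $X\sim\gamma^m$. If $|a|=|a'|$, then $X^\top(a+a')$ and $X^\top(a-a')$ are independent. Given the former, $\Phi_j(X^\top a)-\Phi_j(X^\top a')$ is an odd, $\ell|a-a'|$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration it is $\ell^2|a-a'|^2$-sub-Gaussian.

The index set lies in a ball of radius $\delta$ in $\mathbb R^m$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) therefore shows that the $j$th supremum exceeds $C\ell\delta(\sqrt m+t)$ with probability at most $2e^{-t^2}$. After enlarging $C$,

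$$
\mathbb E_{\gamma^m}\exp\big(\omega^2/(C\ell\delta)^2\big)\le3Je^{m}.
$$

Donsker–Varadhan and Jensen's inequality finish the proof. ∎

We now prove the theorem. Set

$$
\alpha=\epsilon/13,\qquad\theta=2\,\mathrm{Er}(r,\sigma)+\epsilon,\qquad\kappa=r\log m+B,\qquad n=\lfloor m/2\rfloor .
$$

Condition (1) makes $r\kappa^2/(m\alpha^4\sigma^4)$ smaller than any prescribed absolute constant. Suppose, for a contradiction, that the event in the theorem has probability greater than $2e^{-\alpha^2m}$.

**Step 1: Linear relations shared by the two groups.** On that event, measurably choose $U\in\mathbb R^{m\times r}$ with orthonormal columns such that $X-X'=U\Delta$ for some $\Delta$. Elsewhere choose $U$ arbitrarily.

Apply one independent uniform permutation to the rows of $X,Y,X',Y',U$, and call the resulting joint law $\pi$. Both groups still have law $P^m$. Let $u_i^\top$ be the rows of $U$, and define

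$$
T=\{i\le n:\ |u_i|^2\le\tau\},\qquad\tau=\frac{\sigma^2}{64r},\qquad S=\sum_{i\in T}u_iu_i^\top .
$$

Condition on the data before the permutation, within the event of the theorem. The variance bound for sampling without replacement gives

$$
\mathbb ES\preceq\tfrac12I,\qquad\mathbb E|S-\mathbb ES|^2\le\frac nm\,\tau r\le\frac1{128}.
$$

Thus $S\preceq\frac34I$ with probability at least $7/8$. The fraction of disagreeing labels among the first $n$ rows has mean at least $\theta$ and variance at most $1/(4n)$. It is therefore at least $\theta-\alpha$ with probability at least $7/8$. Also, $n-|T|\le r/\tau\le\alpha n$.

Hence there is an event $\mathcal E$ with $\pi(\mathcal E)\ge e^{-\alpha^2m}$ on which $X-X'=U\Delta$ and

$$
S\preceq\tfrac34I,\qquad\frac1n\sum_{i\in T}\mathbf 1\{y_i\ne y_i'\}\ge\theta-2\alpha. \tag{3}
$$

On $\mathcal E$, put $c_i=(I-S)^{-1/2}u_i$ for $i\in T$. Let $Q\in\mathbb R^{m\times r}$ have row $u_j^\top(I-S)^{-1/2}$ for $j\notin T$ and zero rows in $T$. Then $Q^\top Q=I$ and $Q^\top U=(I-S)^{1/2}$. It follows that, for $i\in T$,

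$$
(X-X')^\top(e_i-Qc_i)=0,\qquad|c_i|\le\sigma/4 .
$$

Moreover, $\sum_{i\in T}c_ic_i^\top=(I-S)^{-1}-I\preceq3I$.

We round these objects using fixed $1/m$-nets. Round $Q$ to $\bar Q$ within the matrices that have orthonormal columns and zero rows in $T$. This net has at most $(3m\sqrt r)^{mr}$ elements. Round $c_i$ to $\bar c_i$ within the ball of radius $\sigma/4$, using a net with at most $(3m)^r$ elements. Put $\bar c_i=0$ for $i\le n$ outside $T$.

The variables

$$
D=(T,\bar Q,\bar c_1,\dots,\bar c_n),\qquad D_i=(\mathbf 1\{i\in T\},\bar c_i)
$$

take at most $e^{Cm\kappa}$ and $e^{C\kappa}$ values, respectively. Since $\sqrt3+\sqrt n/m\le2$, we have

$$
\sum_{i\le n}\bar c_i\bar c_i^\top\preceq4I. \tag{4}
$$

For $i\in T$, let $\bar a_i=e_i-\bar Q\bar c_i$. It is within $2/m$ of $e_i-Qc_i$. Rescaling the latter vector to length $|\bar a_i|$ gives $a_i$ with

$$
X^\top a_i=X'^\top a_i,\qquad|a_i|=|\bar a_i|,\qquad|a_i-\bar a_i|\le4/m. \tag{5}
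$$

**Step 2: A sub-Gaussian change of measure.** Let $\pi_0=\pi(\cdot\mid\mathcal E)$, $\zeta=\bar Q^\top X$ and $\zeta'=\bar Q^\top X'$. For each fixed value of $\bar Q$, Assumption 1 and Cauchy–Schwarz give

$$
\mathbb E_{P^m}e^{\langle M,\bar Q^\top X\rangle}\le e^{mB/2+|M|^2}.
$$

Sum over the finitely many values of $\bar Q$, divide by $\pi(\mathcal E)$, and apply Cauchy–Schwarz to the two groups. This verifies the hypothesis of Lemma 1 for $\Xi=(\zeta,\zeta')$.

Let $\nu$ be the measure given by that lemma for $\beta=C_1\kappa/\alpha^2$, where $C_1$ is a large absolute constant. From now on, laws and expectations refer to $\nu$. Properties (3)–(5) hold almost surely. Write

$$
A=\mathbb E\zeta,\qquad A'=\mathbb E\zeta',\qquad\lambda=\mathrm{KL}(\nu\|\pi)<\infty .
$$

Define

$$
\mathcal K=\mathbb E\,\mathrm{KL}\Big(\mathcal L\big((x_i,y_i)_{i\in T},\zeta\mid D\big)\ \Big\|\ P^{T}\otimes\gamma^r\Big).
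$$

The bound on the number of values of $D$ gives

$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(X,Y\mid D)\,\|\,P^m\big)\le\lambda+Cm\kappa .
$$

For fixed $D$, discard the labels outside $T$, and use (2) to replace $P_x$ by $\gamma$ in the reference law of those rows. Under this reference law, $\zeta$ is standard Gaussian and independent of the samples in $T$. Therefore $\mathcal K\le2\lambda+Cm\kappa$.

Convexity and the transportation inequality give $|A|^2\le2\mathcal K$. The same bounds hold for the second group. Lemma 1 now implies

$$
\lambda\le\alpha^2m+\frac{|A|^2+|A'|^2}{2\beta}\le\alpha^2m+\frac2\beta(2\lambda+Cm\kappa)\le2\alpha^2m+\frac\lambda2,
$$

provided $C_1$ is large enough. We conclude that

$$
\lambda\le4\alpha^2m,\qquad\mathcal K\le Cm\kappa. \tag{6}
$$

**Step 3: The fluctuation resembles independent noise.** Take $\xi=\zeta-A$, which is $\beta$-sub-Gaussian, and define $G,g,\xi_\pm$ as in Lemma 2. For $i\le n$, set

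$$
b_i=-\bar c_i/\sigma,\qquad N_i=\xi_+^\top b_i+\sqrt{1-2|b_i|^2}\,g .
$$

Then $|b_i|\le1/4$. Let $\Theta_i=(D_i,x_i,y_i)$ if $i\in T$, and $\Theta_i=D_i$ otherwise. Each $\Theta_i$ is a function of $\Theta=(D,(x_i,y_i)_{i\in T})$. We bound the two terms in

$$
I(\xi_-;\Theta_i,N_i)=I(\xi_-;\Theta_i)+I(\xi_-;N_i\mid\Theta_i).
$$

For the first term, data processing and convexity give

$$
I(\xi_-;\Theta_i)\le I(\zeta;\Theta_i)\le C\kappa+\mathbb E\Big[\mathbf 1\{i\in T\}\,\mathrm{KL}\big(\mathcal L(x_i,y_i\mid\zeta,D)\,\|\,P\big)\Big].
$$

By superadditivity and the chain rule, the expectations on the right sum to at most $\mathcal K$.

For the second term, the chain rule gives $\mathbb E\,\mathrm{KL}(\mathcal L(\zeta\mid\Theta)\|\gamma^r)\le\mathcal K$. The map $(\zeta,G)\mapsto(\zeta+G,\zeta-G)$ sends two independent standard Gaussians to two independent $N(0,2I)$ matrices. Another application of the chain rule therefore gives

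$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(\zeta+G\mid\xi_-,\Theta)\,\|\,N(0,2I)\big)\le\mathcal K .
$$

Apply the transportation inequality conditionally. On an extension of the probability space, we obtain $\widetilde G\sim N(0,2I)$, independent of $(\xi_-,\Theta)$, with $\mathbb E|\zeta+G-\widetilde G|^2\le4\mathcal K$. The construction does not involve $g$. Thus $W=\xi_+-\widetilde G$ satisfies

$$
\mathbb E|W|^2\le8\mathcal K+2|A|^2\le12\mathcal K .
$$

Given $(\xi_-,\Theta)$, the vector $N_i-W^\top b_i$ has law $\gamma$. Given also $(\widetilde G,W)$, both it and $N_i$ are Gaussian with covariance $(1-2|b_i|^2)I$. Joint convexity and the formula for the relative entropy of two such Gaussians yield

$$
I(\xi_-;N_i\mid\Theta_i)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(N_i\mid\xi_-,\Theta)\,\|\,\gamma\big)\le\mathbb E\frac{|W^\top b_i|^2}{2(1-2|b_i|^2)}\le\mathbb E|W^\top b_i|^2 .
$$

By (4), these terms sum to at most $48\mathcal K/\sigma^2$. Combining the two bounds with (4) and (6),

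$$
\sum_{i\le n}I(\xi_-;\Theta_i,N_i)\le\frac{Cm\kappa}{\sigma^2},\qquad\sum_{i\le n}\mathbb E|b_i|^2\le\frac{4r}{\sigma^2}.
$$

Lemma 2, Cauchy–Schwarz and (1) now give

$$
\frac1n\sum_{i\le n}\mathbb E\,\mathrm{TV}\big(\mathcal L(N_i\mid\Theta_i),\gamma\big)\le C\sqrt{\frac{r\kappa^2}{\alpha^2\sigma^4m}}\le\alpha .
$$

When $i\notin T$, we have $N_i=g$. Hence conditioning $N_i$ on $\Theta_i$ is the same as conditioning it on $(D_i,x_i,y_i)$.

Furthermore, superadditivity, Pinsker's inequality and (6) bound the average of $\mathrm{TV}(\mathcal L(x_i,y_i),P)$ over $i\le n$ by $\sqrt{\lambda/(2n)}\le3\alpha$. Therefore

$$
\frac1n\sum_{i\le n}\mathrm{TV}\big(\mathcal L(x_i,y_i,N_i),\,P\otimes\gamma\big)\le4\alpha. \tag{7}
$$

The same bound holds for the second group, with $\zeta'-A'$ in place of $\xi$.

**Step 4: One classifier for both groups.** Let $V$ be the row space of $A-A'$. It is deterministic and has dimension at most $r$. Choose a $V$-invariant classifier $\psi$ whose error under $P$, with noise level $\sigma$, is at most $\mathrm{Er}(r,\sigma)$. For a label $j$ and a vector $|c|\le\sigma/4$, define

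$$
\Phi_{j,c}(w)=\mathbb P_g\Big(\psi\big(w+A^\top c+\sqrt{\sigma^2-|c|^2}\,g\big)\ne j\Big).
$$

These functions have three properties.

- They are $1/\sigma$-Lipschitz, by Pinsker's inequality for Gaussian shifts.
- They are unchanged if $A$ is replaced by $A'$, because $(A-A')^\top c\in V$.
- They satisfy $\Phi_{j,c}+\Phi_{j',c}\ge1$ whenever $j\ne j'$.

Given both groups and $D$, for $i\in T$ the vector $x_i+\sigma N_i$ is Gaussian with mean $X^\top\bar a_i+A^\top\bar c_i$ and covariance $(\sigma^2-|\bar c_i|^2)I$. Thus (7) implies

$$
\mathbb E\,\frac1n\sum_{i\in T}\Phi_{y_i,\bar c_i}(X^\top\bar a_i)\le\mathrm{Er}(r,\sigma)+4\alpha. \tag{8}
$$

By the second property, (8) also holds with $(X',Y')$ in place of $(X,Y)$.

Apply Lemma 3 with $\delta=4/m$ to all possible pairs $(\Phi_{j,\bar c_i},\bar a_i)$. There are at most $e^{Cm\kappa}$ of them, since $\log|\mathcal Y|\le B$. By (2) and (6), $\mathrm{KL}(\mathcal L(X)\|\gamma^m)\le Cm\kappa$, and likewise for $X'$. Hence

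$$
\max\{\mathbb E\omega(X),\ \mathbb E\omega(X')\}\le C\sqrt{\kappa/(m\sigma^2)}\le\alpha .
$$

For $i\in T$, use the third property at the common point $X^\top a_i=X'^\top a_i$ from (5). It gives

$$
\mathbf 1\{y_i\ne y_i'\}\le\Phi_{y_i,\bar c_i}(X^\top\bar a_i)+\Phi_{y_i',\bar c_i}(X'^\top\bar a_i)+\omega(X)+\omega(X').
$$

Sum over $T$, divide by $n$, and take expectations. By (3) and (8),

$$
\theta-2\alpha\le2\,\mathrm{Er}(r,\sigma)+10\alpha .
$$

This contradicts $\theta=2\,\mathrm{Er}(r,\sigma)+13\alpha$. ∎

### A.2 Proof of Theorem 2

Let $\Omega=\mathbb R^{m\times d}\times\mathcal Y^m$. Let $\mathcal C\subset\Omega^2$ be the set of pairs described in Theorem 1, with $r=2k$. This set is closed and disjoint from the diagonal. For $F\subset\Omega$, write

$$
\mathcal C(F)=\{w':(w,w')\in\mathcal C\text{ for some }w\in F\}.
$$

Strassen's duality theorem for a closed relation on a Polish space (Villani, 2003, Theorem 1.27) states that

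$$
1-\sup_\pi\pi(\mathcal C)=\sup_{F\text{ closed}}\big\{P^m(F)-P^m(\mathcal C(F))\big\},
$$

where $\pi$ ranges over couplings of $P^m$ with itself. Here $\mathcal C(F)$ is a countable union of compact sets and is therefore Borel.

By Theorem 1 and inner regularity, some set $F\setminus\mathcal C(F)$ contains a compact set $\mathcal G$ with

$$
P^m(\mathcal G)\ge1-3e^{-\epsilon^2m/169}.
$$

No pair of members of $\mathcal G$ belongs to $\mathcal C$.

Order the finite set $\mathcal Y^m$. Let $h(Z)$ be the first $Y'$ for which some $(X',Y')\in\mathcal G$ satisfies $\operatorname{rank}(Z-X')\le k$. If there is none, return a fixed label vector. For each $Y'$, the set of such $Z$ is the sum of a compact set and a closed set. It is therefore closed, so $h$ is Borel.

Suppose that $(X,Y)\in\mathcal G$ and $Z=X+L$ with $\operatorname{rank}L\le k$. A candidate exists, namely $(X,Y)$. The selected candidate has $\operatorname{rank}(X-X')\le2k$. Since the pair is outside $\mathcal C$, we obtain $d_H(Y,Y')<2\,\mathrm{Er}(2k,\sigma)+\epsilon$. ∎

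### A.3 Proof of Theorem 3

**Part 1.** Fix $V$ of dimension at most $2k$, and split it orthogonally as $V_1\oplus V_2$ with each dimension at most $k$. Draw $w$ from the law of $\Pi_{V^\perp}x$. Then draw $(x,y)$ and $(x',y')$ from the conditional law of a sample given $w$. Write $p_j=\mathbb P(y=j\mid w)$.

Conditionally independent draws satisfy

$$
\mathbb P(y\ne y'\mid w)=1-\sum_jp_j^2\ge1-\max_jp_j .
$$

With two classes, we can instead couple the labels to disagree with probability $2(1-\max_jp_j)$, and then draw the features given $w$ and their labels.

Take $m$ independent copies of this coupling. The matrix

$$
Z=X+(X'-X)\Pi_{V_1}=X'+(X-X')\Pi_{V_2}
$$

is within rank $k$ of both groups. By the triangle inequality, $2\,\mathrm{Risk}_m(h,k)\ge\mathbb Ed_H(Y,Y')$ for every $h$. Taking the supremum over $V$ proves both claims.

**Part 2.** Add the same independent vector $\delta\sim N(0,t^2I)$ to all rows. As $t\to\infty$, dominated convergence shows that the total variation distance between $\mathcal L(x+\delta,y)$ and $\mathcal L(\delta,y)$ tends to zero. Any function of $\delta$ errs with probability at least $1-\max_j\mathbb P(y=j)$.

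**Part 3.** Assume that $P_x=\gamma$, and let the adversary subtract the group mean $\bar x$ from every row. The resulting matrix $Z$ is independent of $\bar x$, and $x_i=z_i+\bar x$. Also, $y_i$ is conditionally independent of $Z$ given $x_i$. Hence the conditional law of $y_i$ given $Z$ depends only on $z_i$. Finally,

$$
\frac m{m-1}z_i=x_i-\frac1{m-1}\sum_{j\ne i}x_j,
$$

which is $x_i$ plus independent Gaussian noise of variance $1/(m-1)$ per coordinate. ∎

### A.4 Proof of Corollary 1

Let $j$ be an independent uniform label. The point $z=x+\rho e_j$ is symmetric in $(y,j)$. Every classifier $f$ therefore satisfies

$$
2\,\mathbb P(f(z)=y)=\mathbb P(f(z)=y)+\mathbb P(f(z)=j)\le1+1/K .
$$

Some fixed value of $j$ then gives Part 1.

For Part 2, Assumption 1 holds with $\Gamma=\gamma$ and $B=20\log K$. Fix $V$ with $\dim V\le2k$. Since $\sum_j|\Pi_Ve_j|^2\le2k$, at most $32k$ classes have $|\Pi_Ve_j|>1/4$. Any two of the remaining classes satisfy $|\Pi_{V^\perp}(e_j-e_l)|^2\ge7/4$.

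Classify by the nearest projected mean among the remaining classes. At $\sigma=1$, the total noise has covariance $2I$. Each pairwise error probability is thus at most $e^{-7\rho^2/64}\le K^{-2}$. Hence

$$
\mathrm{Er}(2k,1)\le(32k+1)/K\le33k/K .
$$

Apply Theorem 2 with $\epsilon/2$. The assumed group size also makes its failure probability at most $\epsilon/2$. ∎

### A.5 Proof of Theorem 4

**Erasure risk.** Given $x^{(1)}$, the score $q(x)$ has law $N(0,|x^{(1)}|^2/p)$. Since $\mathbb E[\sqrt p/|x^{(1)}|]\le C$ for $p\ge2$,

$$
\mathbb P(|q(x)|\le t)\le Ct. \tag{9}
$$

Given $\Pi_{V^\perp}(x+\sigma g)$, the vector $x$ is Gaussian with covariance $\Pi_V+\frac{\sigma^2}{1+\sigma^2}\Pi_{V^\perp}$. We have $\mathbb E[\nabla q\nabla q^\top]=I/p$. The Gaussian Poincaré inequality therefore bounds the expected conditional variance of $q$ by $v=r/p+2\sigma^2$.

By (9) and Chebyshev's inequality, the sign of the conditional mean errs with probability at most $Ct+v/t^2$. Take $t=v^{1/3}$.

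**Algorithm 1.** Write $X=[X_1\ X_2]$ and $W=X_1X_2^\top/\sqrt p$, so that $W_{ii}=q(x_i)$. The matrix formed by the algorithm differs from $W$ in rank at most $2k$.

By the Eckart–Young theorem, its truncation $\widehat W$ satisfies $\|\widehat W\|\le\|W\|$. Also, $\operatorname{rank}(\widehat W-W)\le4k$. Bounding the diagonal by the nuclear norm gives

$$
\sum_i|\widehat W_{ii}-W_{ii}|\le8k\|W\| .
$$

Given $X_1$, the matrix $W$ is distributed as $(X_1X_1^\top/p)^{1/2}$ times a standard Gaussian $m\times m$ matrix. Thus $\mathbb E\|W\|\le4\sqrt m$ for $p\ge m$. By (9), the risk is at most $Ct+32k/(t\sqrt m)$. Take $t=(k/\sqrt m)^{1/2}$.

**Lower bound.** There is an absolute constant $C_0\ge1$ such that, for $k\le m$, at least half of all sign matrices $U\in\{\pm1\}^{m\times k}$ satisfy $\|U\|^2\le C_0m$ (Vershynin, 2018, Theorem 4.4.5). Choose $U$ uniformly among these matrices and $s$ uniformly in $\{\pm1\}^m$, independently of each other and of $X$.

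Let $\eta=c_0\min\{1,k/\sqrt m\}$ for a small absolute constant $c_0$, so that $\tau=\eta^2/k^2\le1/(4C_0m)$. For $p\ge m$, the adversary presents

$$
Z=[X_1\quad X_2+L],\qquad L=\frac\eta k\operatorname{diag}(s)\,UU^\top(X_1X_1^\top)^{-1/2}X_1 .
$$

This perturbation has rank at most $k$.

We first show that $Z$ reveals little about $s$. Given $(s,X_1)$, the density of $X_2+L$ relative to the standard Gaussian has second moment $\mathbb E\exp(\tau|U^\top U'|^2)$, where $U'$ is an independent copy of $U$.

Removing the norm restriction on $U'$ costs at most a factor of two and makes its columns independent. For a uniform sign vector $v$ and $g\sim N(0,I_k)$,

$$
\mathbb E_ve^{\tau|U^\top v|^2}=\mathbb E_{g,v}e^{\sqrt{2\tau}\langle v,Ug\rangle}\le\mathbb E_ge^{\tau|Ug|^2}=\det(I-2\tau U^\top U)^{-1/2}\le e^{2\tau mk}.
$$

The second moment is therefore at most $2e^{2\eta^2m}$, which gives $I(s;Z)\le\log2+2\eta^2m$. Put $\widehat s_i=\mathbb E[s_i\mid Z]$. Independence of the signs and Pinsker's inequality yield

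$$
\frac1m\sum_i\mathbb E\widehat s_i^{\,2}\le\frac2m+4\eta^2. \tag{10}
$$

Now let $p\to\infty$. Since $X_1X_1^\top/p\to I$, we have $q(z_i)-q(x_i)-\eta s_i\to0$ in probability. Moreover, $q(x_i)$ is independent of $s_i$ and converges in law to $N(0,1)$.

The event $F_i=\{|q(z_i)|\le\eta/2\}$ is determined by $Z$. Its limiting probability is at least $\eta/8$, because the standard normal density exceeds $1/8$ on $[-3/2,3/2]$. On $F_i$ we have $y_i=-s_i$, outside an event of probability $o(1)$. Every prediction of $y_i$ from $Z$ therefore has error at least

$$
\mathbb E\Big[\mathbf 1_{F_i}\frac{1-|\widehat s_i|}2\Big]-o(1)\ \ge\ \frac14\big(\mathbb P(F_i)-\mathbb E\widehat s_i^{\,2}\big)-o(1),
$$

where the $o(1)$ term does not depend on the prediction. Averaging over $i$ and using (10),

$$
\liminf_{p\to\infty}\mathrm{Risk}_m(k)\ge\frac14\Big(\frac\eta8-4\eta^2-\frac2m\Big)\ge\frac\eta{64},
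$$

provided $c_0\le1/128$ and $m\ge(64/c_0)^2$. ∎
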